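# Local-to-Global Parsing Beyond Balanced Trees: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on depth-bounded probabilistic context-free grammars (PCFGs) appear to parse by merging local summaries into global ones. Zhou, Wang and Yang (2026) constructed such a mechanism for grammars whose sentences all share one balanced binary tree, and left general grammars open. We study depth-$K$ grammars with hidden, variable tree shape and unrestricted ambiguity. We assume boundedly many symbols and rules per level, and rules of bounded length at least two. We first show that the mechanism does not extend to all such grammars: for some of them, Transformers with hard positional attention need size exponential in $K$. We then show that it extends to *every* such grammar after smoothing. The smoothing inserts, with probability $\delta$, a random filler between adjacent siblings, on the length scale of the longest constituents of their level. For any fixed $\delta,\varepsilon>0$, a causal Transformer with $O(K)$ layers, one head per layer and width $\mathrm{poly}(K)$ predicts the smoothed grammar with expected KL error $\varepsilon$, summed over the whole sentence. This width is polylogarithmic in the sentence length. The construction also computes approximate prefix probabilities of typical smoothed sentences in near-linear time and polylogarithmic memory.

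## 1. Introduction

A language model must track hierarchical structure without being told where any constituent begins or ends. Classical parsers handle this uncertainty with a chart that has an entry for every pair of positions. A Transformer has only one vector per position, yet small Transformers learn to predict ambiguous synthetic grammars accurately (Allen-Zhu & Li, 2023).

Zhou et al. (2026) proposed a *local-to-global* explanation. Their probes indicate that successive layers summarize longer spans, until the summaries determine an Earley-style state for the prefix. They proved that this mechanism can be realized for balanced full-binary PCFGs, where every constituent ends at a known dyadic position. The grammars in their main experiments mix rules of lengths two and three, so the tree itself is hidden. Their Remark 4.3 suggests that more attention heads would cover this case, and they list the extension as open.

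The difficulty is width. To our knowledge, existing constructions for general ambiguous grammars use depth, width or padding at least polynomial in the sentence length (Appendix A). They therefore do not show that a *compact* summary of a span exists when its constituent boundaries are unknown.

We show that compact summaries can fail to exist, and that a simple kind of noise restores them. Following smoothed analysis (Spielman & Teng, 2004), an adversary chooses the grammar and its sentences are then randomly perturbed. Our perturbation occasionally inserts a digression of random tokens between two constituents, with longer digressions at higher levels. These fillers need not be marked, and they can add ambiguity. Nevertheless, they make the chart approximately low-rank at every scale.

**Main contributions.** For grammars with boundedly many symbols and rules per level, and rules of bounded length at least two, we prove the following.

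- Without smoothing, some depth-$K$ grammars require memory linear in the sentence length. Others require size $2^{\Omega(K)}$ from every Transformer with hard positional attention (Theorem 3.1).
- After smoothing at any fixed rate, every grammar is predicted to any fixed total KL error by a local-to-global Transformer with $O(K)$ layers and width $\mathrm{poly}(K)$ (Theorem 4.2).
- For smoothed grammars, the same architecture can expose the posterior over dotted rules at every level. It also gives a near-linear-time approximate prefix parser for typical sentences (Corollary 4.3).
- For the random grammar family of Zhou et al., with high probability, a smoothing that adds a vanishing fraction to the expected length already gives width $\mathrm{poly}(K)$ (Proposition 4.4).

## 2. Preliminaries

### 2.1. Probabilistic Context-Free Grammar

**Definition 2.1** (Depth-bounded PCFG). An *$(N,\rho,b)$-grammar of depth $K$* has disjoint symbol sets $\mathcal N_0=\Sigma,\mathcal N_1,\dots,\mathcal N_K=\{S\}$, each of size at most $N$. Each $A\in\mathcal N_{k+1}$ has a probability distribution $p$ on at most $\rho$ rules $A\to B_1\cdots B_u$, where $2\le u\le b$ and all $B_i\in\mathcal N_k$.

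This is the class of Zhou et al. without empty or unary rules. Their experiments use $(N,\rho,b)=(3,4,3)$. Every sentence has length $n\ge2^K$, so $K\le\log_2n$. A grammar is *$\kappa$-even* if, within each level, the expected yield lengths of its symbols differ by a factor of at most $\kappa$.

### 2.2. Transformers and Prediction Error

**Local-to-global Transformer.** Position $t$ starts with the sum of a token embedding and a positional embedding, with $x_0=\texttt{[BOS]}$. Each layer has a scale $j\ge0$ and a single head. The head attends to the end of the preceding dyadic block,
$$\tau_j(t)=\max\{0,\;2^j\lfloor t/2^j\rfloor-1\}.$$
The layer computes
$$\tilde h_t=h_t+W_Vh_{\tau_j(t)},\qquad h_t'=\tilde h_t+W_3\big((W_1\tilde h_t)\odot(W_2\tilde h_t)\big).$$
A linear readout gives nonnegative scores, which are normalized to a distribution $q(\cdot\mid x_{1:t})$. The *width* bounds the dimensions of the residual stream, the positional embedding and the MLP.

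We use the same idealizations as Zhou et al.: hard positional attention, a quadratic MLP, a normalized linear readout and no layer normalization. The product $\odot$ can be replaced by their square activation, since $4uv=(u+v)^2-(u-v)^2$. During decoding, each layer caches just one earlier vector.

**Total error.** Pad each sentence with end symbols $\dashv$, and put $\bar\Sigma=\Sigma\cup\{\dashv\}$. For a sentence law $P$ and a horizon $T$, define
$$\mathrm{Err}_T(q)=\sum_{t=0}^{T-1}\mathbb E_{x\sim P}\,\mathrm{KL}\big(P(\cdot\mid x_{1:t})\,\|\,q(\cdot\mid x_{1:t})\big).$$
This equals the KL divergence between the two laws of $x_{1:T}$, so their total variation distance is at most $\sqrt{\mathrm{Err}_T/2}$. We do not divide by the length, because a small per-token error would allow a model to ignore the top of the tree.

## 3. Limits of Local-to-Global Parsing

> **Question 1.** Does the mechanism extend to every depth-bounded PCFG, given enough heads?

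A model has *memory $M$* if, after reading $t$ tokens, it retains only $t$ and $M$ bits about them. A causal Transformer has *hard positional attention* if each head attends to one position, determined by the layer, the head and the query position. Its position-wise maps may be arbitrary.

**Theorem 3.1.** *There are depth-$K$ grammars with $N,\rho=O(1)$ that impose the following bounds on every model within total variation $1/20$ of the sentence law.*

*(a) For $K\ge2$, a $\frac32$-even grammar with $b=3$ and sentences shorter than $2^{K+1}$ requires memory at least $2^{K-2}$.*

*(b) For odd $K\ge3$, a grammar with $b=6$ requires $LHB\ge\frac14(5/4)^{(K-1)/2}$ from every Transformer with hard positional attention, $L$ layers, $H$ heads per layer and $B$-bit hidden states.*

Both grammars hide one relevant bit in a long random string and disclose its location afterwards. The proofs are in Appendix B.

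> **Answer 1.** Not at size polynomial in $K$. Adding hard positional heads does not avoid an exponential cost.

## 4. Local-to-Global Parsing of Smoothed Grammars

The hard grammars carry exact positional information over long distances. This suggests that they are fragile.

> **Question 2.** Can rare random interruptions make every grammar in Definition 2.1 amenable to local-to-global parsing?

### 4.1. Main Results

A *$k$-gap* is the place between two adjacent siblings of level $k$ in a derivation tree.

**Definition 4.1** (Smoothed grammar). Fix a grammar $\mathcal G$, a rate $\delta\in(0,1]$ and any distribution $\pi$ on $\Sigma$. The grammar $\mathcal G_\delta$ draws a tree from $\mathcal G$ and inserts a *filler* in each gap independently with probability $\delta$. A filler in a $k$-gap consists of independent tokens from $\pi$. Its length is geometric on $\{0,1,\dots\}$ with mean $\lambda_k$, where
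$$\lambda_0=1,\qquad\lambda_{k+1}=\max\Big\{2\lambda_k,\ \max_{A\in\mathcal N_{k+1}}\mu(A)\Big\}.$$
Here $\mu(A)$ is the expected yield length of $A$ in $\mathcal G_\delta$. For $A\in\mathcal N_{k+1}$, it is determined by $\lambda_0,\dots,\lambda_k$.

The smoothed grammar is again a PCFG, with a recursive rule for each filler type. The model observes only its tokens.

**Theorem 4.2** (Simplified). *Fix $N,\rho,b$. For every $(N,\rho,b)$-grammar $\mathcal G$ of depth $K$, every $\pi$ and $\delta$, and every $\varepsilon\in(0,1/4]$, there is a local-to-global Transformer with*
$$O\big(K+\log\tfrac1\delta+\log\log\tfrac1\varepsilon\big)\ \text{layers}\qquad\text{and width}\qquad\mathrm{poly}\big(K,\tfrac1\delta,\log\tfrac1\varepsilon\big)$$
*that achieves $\mathrm{Err}_T\le\varepsilon$ on $\mathcal G_\delta$. The horizon $T$ exceeds the sentence length with probability at least $1-\varepsilon$.*

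Theorem C.6 gives the dependence on $N,\rho,b$.

Define the *level-$k$ item* of a token as the rule used at its level-$k$ ancestor, with a dot before the child containing the token. Filler tokens and end symbols have a null item.

**Corollary 4.3.** *In the setting of Theorem 4.2, the following also hold.*

*(i) Within the same size bounds, the final hidden state can provide a normalized linear readout of the posterior of the next token's level-$k$ item, for every $k\ge1$. Each readout has total expected KL error at most $\varepsilon$.*

*(ii) Fix $\delta$ and $\varepsilon$, and let the given probabilities be rationals of $\mathrm{poly}(K)$ bits. A deterministic online algorithm uses $\mathrm{poly}(K)$ bits of memory and $\mathrm{poly}(K)$ time per token. With probability at least $1-\varepsilon$ over a sentence of $\mathcal G_\delta$, it computes the probability of the sentence and of all its prefixes within a factor $1\pm\varepsilon$.*

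The total time in (ii) is thus $n\,\mathrm{polylog}(n)$, even when the chart is dense.

If constituents of one level have very different lengths, fillers can dominate the text. For even grammars and small $\delta$, they do not.

**Proposition 4.4.** *If $\mathcal G$ is $\kappa$-even, smoothing multiplies its expected sentence length by at most $(1+\kappa\delta)^K$. A grammar sampled as in Zhou et al., with $K\ge2$ levels, is $12K^5$-even with probability at least $1-1/K$.*

For those random grammars, $\delta=K^{-7}$ adds an $O(1/K)$ fraction to the expected length and keeps the width polynomial in $K$.

*Remark* 4.5. Polynomial dependence on $1/\delta$ is necessary. Take the grammar of Theorem 3.1(a) and $\delta=2^{-K}/100$. It has fewer than $2^{K+1}$ gaps, so smoothing changes its law by at most $0.02$ in total variation. A model with total error $10^{-3}$ on $\mathcal G_\delta$ is then within $1/20$ of $\mathcal G$. It therefore needs memory $2^{K-2}=1/(400\delta)$.

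### 4.2. Proof Sketch

**Fillers create rank-one cuts.** View the inside probabilities of a symbol $A$ as a matrix $X^A(i,j)$ indexed by start and end positions. Suppose a filler inside $A$ covers a fixed position $c$. Its length is memoryless, so the derivation weight splits into a factor depending on $i$ and a factor depending on $j$. The factors share only $c$ and the tree path from $A$ to the filler.

**Short paths suffice.** A constituent has at least $2^{r-1}$ gaps $r$ levels below it. The probability that none contains a long filler is $\exp(-\Omega(\delta2^r))$. Because this is doubly exponential in $r$, taking $r\approx\log(K/\delta)$ covers the whole tree. The numbers of paths and of relevant cut positions are only singly exponential in $r$. Each chart is therefore approximated by one of local rank $\mathrm{poly}(K/\delta)$.

**Local aggregation.** The left and right factors are long vectors, and we never store them. The inside recursion needs only their inner products, which form small tables. The tables at one scale determine the tables $r$ levels higher. Attention collects neighboring tables, and the MLPs perform this update.

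**Global prefix parsing.** Position $t$ runs the computation on its prefix, a candidate next token and an unconstrained future. Tables to its left have already been computed at dyadic boundaries. Tables to its right are constants. Only two tables per scale involve the candidate token.

> **Answer 2.** Yes. After smoothing, dyadic attention and polylogarithmic width suffice, even though the parse tree is hidden and is not aligned with the attention pattern.

## 5. Conclusion and Discussion

Hidden tree shape can make local-to-global parsing exponentially expensive. Occasional memoryless fillers remove this obstruction for every grammar in our class. The resulting states are inner products between partial constituents, so a model can parse accurately without storing individual chart entries.

The positive theorem concerns the smoothed grammar and averages over its own sentences. The degree of the width bound grows with $\rho$ and $b$, and we do not claim that training finds this construction. We leave open whether full support on rules of lengths two and three, without any fillers, already permits polylogarithmic width.

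## Impact Statement

This is a theoretical study of synthetic grammars. It may inform the design of probes and memory-efficient sequence models, and we foresee no direct harmful use.

## A. Related Work

**Transformers and context-free languages.** Zhao et al. (2023) implement inside–outside inference with depth linear in the sentence length. Jerad et al. (2026) recognize every context-free language with $O(\log n)$ looped layers and $O(n^6)$ padding. Nandakumar et al. (2026) treat bounded-depth grammars with a fixed rule length for each nonterminal. Their positional construction uses a head for each tree shape, and there can be doubly exponentially many shapes. These results need no smoothing, but they do not give compact states. Gaitonde et al. (2026) obtain logarithmic memory for sampling on a fixed tree with a writable reasoning state. Parley et al. (2026) study learning on random grammars with variable trees.

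**Fast parsing.** The probabilistic Earley algorithm takes cubic time in general (Stolcke, 1995). Recognition reduces to matrix multiplication (Valiant, 1975), which is conditionally optimal in the worst case (Abboud et al., 2015). Bernardy and Claessen (2015) obtain linear work under a chart-sparsity assumption. Inaba (2026) obtains expected time $O(n^{1.5})$ for unambiguous grammars on uniformly random words. Low-rank PCFG methods such as Yang et al. (2022) compress the symbol indices, whereas we compress the position indices.

**Techniques.** Several ingredients are classical. Splitting at a memoryless component is the regeneration method (Athreya & Ney, 1978). Nested low-rank bases come from fast multipole methods and $\mathcal H^2$-matrices (Greengard & Rokhlin, 1987; Hackbusch et al., 2000). Parsing with unknown tokens goes back at least to Lang (1988), and our attention schedule is that of a parallel prefix circuit (Sklansky, 1960). The lower bounds use the one-way indexing argument (Kremer et al., 1999). Our contribution is to show that fillers supply small nested bases for every grammar in the class, and that these bases can be updated causally.

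## B. Proof of Theorem 3.1

**A common reduction.** In each grammar below, the sentence begins with a prefix $y$ followed by a fair bit $a$ that $y$ determines. The possible prefixes $y$ form a prefix-free set.

Let $f$ equal $1-q(a\mid y)$ on sequences that begin with such a $y$, and $0$ on all others. Then $\mathbb E_qf$ is the probability that $q$ generates a wrong answer. This event has probability zero under $P$, so $\mathbb E_qf\le1/20$ and $\mathbb E_Pf\le1/10$. By Fano's inequality, the model's guess carries more than $1/2$ bit of information about $a$.

We also use the following standard fact. If $y_1,y_2,\dots$ are independent bits and $M$ is a message of $|M|$ bits, then $\sum_iI(y_i;M)\le|M|$.

For a terminal $c$, put $C_0^c=c$ and $C_j^c\to C_{j-1}^cC_{j-1}^c$. Each occurrence of $E_0$ denotes a fresh fair bit. Formally, the level-one rules enumerate its values. Alternatives are chosen uniformly.

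**Part (a).** Let $k=K-1$ and $m=2^k$. Put $U_0=E_0$ and $F_0^a=a$, and use the rules
$$E_j\to E_{j-1}E_{j-1},\qquad U_j\to U_{j-1}E_{j-1}\mid U_{j-1}E_{j-1}E_{j-1},\qquad F_j^a\to F_{j-1}^aE_{j-1},$$
$$Y^a\to C_{k-1}^\#C_{k-1}^a,\qquad S\to U_kF_k^aY^a\quad(a\in\{0,1\}).$$
The length $u$ of $U_k$ is uniform on $\{m,\dots,2m-1\}$. The sentence consists of $u+m$ fair bits, then $m/2$ symbols $\#$, then $m/2$ copies of bit number $u+1$. The claims about length and evenness follow from the rules.

Let $M$ be the memory after $2m$ tokens. It is a function of the first $2m$ bits, which are independent of $u$. The guess depends only on $M$, $u$ and independent randomness. Hence $1/2<I(a;M\mid u)\le|M|/m$.

**Part (b).** Let $K=2k+1$ and $R=5^k$. Superscripts on parenthesized symbols denote repetition. Use the rules $E_j\to(E_{j-1})^5$ and
$$E_1'\to(E_0)^6,\qquad E_j'\to E'_{j-1}(E_{j-1})^4\quad(1<j\le k),\qquad E_j'\to(E'_{j-1})^5\quad(j>k).$$
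For $j\ge k$, the symbol $E_j'$ is longer than $E_j$ by exactly $5^{j-k}$. Put $F_0^a=a$. With $d\in\{0,\dots,4\}$ and five new terminals $\bar d$, add
$$F^a_{j+1}\to F_j^a(E_j)^{1+d}\quad(j<k),\qquad F^a_{j+1}\to(E_j')^d(E_j)^{4-d}F_j^aC_j^{\bar d}\quad(k\le j<2k),$$
and $S\to F_{2k}^aC_{2k}^a$.

The sentence begins with $c_1+u+v$ fair bits, where $u$ and $v$ are independent and uniform on $\{0,\dots,R-1\}$. Next comes a block of fixed length less than $4^k$ that spells $u$. The answer is bit number $c_0+u$. Here $c_0$ and $c_1$ depend only on $K$.

Fix $u+v$. This fixes the positions of the block and all positions to which it attends. Let $M$ list the attended hidden states that precede the block. By causality, $M$ is a function of the fair bits alone, and $|M|\le4^kLHB$. The model's output is determined by $M$, $u$ and $u+v$. The sum takes fewer than $2R$ values, and each pair $(u,v)$ has probability $R^{-2}$. Therefore
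$$\tfrac12<I(a;M\mid u,u+v)\le2|M|/R,$$
which gives $LHB\ge\frac14(5/4)^k$. $\square$

## C. A Constructive Transformer for Smoothed PCFGs

### C.1. Parameters and Good Derivations

Definition 4.1 gives $2\lambda_k\le\lambda_{k+1}\le2b\lambda_k$. For a sufficiently large absolute constant $C$, set
$$\Lambda=C\big(K\ln b+\ln(N/\varepsilon)\big),\qquad r=\lceil\log_2(6\Lambda/\delta)\rceil,\qquad\ell_k=32b\Lambda\lambda_k.$$
We work in *stages* $s=0,\dots,s^*$, where $s^*=\lfloor K/r\rfloor$. Stage $s$ corresponds to grammar level $sr$ and has three length scales:

- The *grid spacing* is $g_0=1$, and $g_{s+1}$ is the largest power of two at most $\lambda_{sr}$.
- The *reach* is $D_0=1$, and $D_s=2\ell_{sr}$ for $s\ge1$.
- The *block length* $w_s$ is the least power of two at least $2D_s$.

Let $T=w_{s^*+1}$ be the least power of two at least $8\ell_K$. Then $g_s$ divides both $g_{s+1}$ and $w_s/2$, and $2w_s$ divides $w_{s+1}$. Since $K\le\Lambda\le2^r$,
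$$w_{s+1}/g_s\le O(b\Lambda)(2b)^{2r}=b^{O(r)}.\tag{1}$$

Positions are boundaries between tokens. A filler occupying tokens $i+1,\dots,j$ *touches* positions $i,\dots,j$. We distinguish an empty filler from the absence of a filler. For $s<s^*$, a filler in an $sr$-gap is an *anchor* if it touches a multiple of $g_{s+1}$.

A derivation placed at a given position is *good* if, for each $s\ge1$, each of its nodes of level $sr$ has yield length at most $\ell_{sr}$ and contains an anchor in an $(s-1)r$-gap. Let $\mathrm{Bad}$ be the event that the sentence, placed at $0$, has a derivation that is not good or has length at least $T$.

**Lemma C.1.** $P(\mathrm{Bad})\le\eta:=2b^Ke^{-\Lambda}$.

*Proof.* **Anchors.** A node of level $(s+1)r$ has at least $2^{r-1}$ descendants of level $sr+1$. It therefore contains at least that many $sr$-gaps. A filler of length at least $g_{s+1}-1$ is an anchor wherever it is placed. Given the tree, each gap independently has such a filler with probability at least
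$$\delta\Big(\frac{\lambda_{sr}}{1+\lambda_{sr}}\Big)^{\lambda_{sr}}\ge\delta/e.$$
The probability of having no anchor is thus at most $\exp(-\delta2^{r-1}/e)\le e^{-\Lambda}$.

**Lengths.** Fix a level $k$ and put $\theta=1/(16b\lambda_k)$. For a symbol $B$, let $\varphi(B)=\ln\mathbb Ee^{\theta|B|}$, where $|B|$ is its yield length. Define $\psi_j$ in the same way for the content of a $j$-gap, $j<k$. With $v=\lambda_j(e^\theta-1)\le\frac43\theta\lambda_j\le\frac13$,
$$\psi_j=\ln\Big(1+\frac{\delta v}{1-v}\Big)\le2\theta\delta\lambda_j.$$

Put $c_0=2$ and $c_{j+1}=c_j(1+8b\theta\lambda_j)$. Since $\sum_{j<k}\lambda_j\le\lambda_k$, we have $2\le c_j\le2\sqrt e<4$ for $j\le k$. We claim that $\varphi(B)\le c_j\theta\mu(B)$ at every level $j\le k$.

This is clear at level zero. For $B$ at level $j+1$, choose its rule $B\to B_1\cdots B_u$ at random, and put $Y=\sum_i\varphi(B_i)+(u-1)\psi_j$. By induction, $\mathbb EY\le c_j\theta\mu(B)$ and $0\le Y\le8b\theta\lambda_j\le1$. Using $e^Y-1\le Y+Y^2$,
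$$\varphi(B)=\ln\mathbb Ee^Y\le(1+8b\theta\lambda_j)\,\mathbb EY\le c_{j+1}\theta\mu(B).$$
This proves the claim. At level $k$ we get $\varphi(B)\le1$, so Markov's inequality gives $P(|B|\ge\ell_k)\le e^{1-2\Lambda}\le e^{-\Lambda}$.

There are fewer than $b^K$ possible addresses of internal nodes. Apply both bounds at each relevant address, conditioning on its existence and label, and apply the length bound at the root. A union bound completes the proof. $\square$

### C.2. Inside Matrices and Multiplicative Kernels

A *pattern* is a sequence of sets $z_l\subseteq\bar\Sigma$, $l\in\mathbb Z$. Let $X^A(i,j)$ be the probability that $A$ yields a word of length $j-i$ whose tokens lie in $z_{i+1},\dots,z_j$, respectively. Let $X^A_{\rm good}(i,j)$ count only derivations that are good when placed at $i$. All matrices in this subsection vanish for $i>j$.

Put $\gamma_k=\lambda_k/(1+\lambda_k)$ and $\delta_k=\delta(1-\gamma_k)$. With $\pi(\dashv)=0$, define
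$$W_k(i,j)=\prod_{l=i+1}^j\gamma_k\pi(z_l),\qquad J_k=(1-\delta)\,\mathrm{Id}+\delta_kW_k.$$
The matrix $J_k$ describes a $k$-gap. For $A\in\mathcal N_{k+1}$, the inside recursion is
$$X^A=\sum_{A\to B_1\cdots B_u}p(A\to B_1\cdots B_u)\,X^{B_1}J_kX^{B_2}\cdots J_kX^{B_u}.\tag{2}$$
Let $\Omega(i,j)=\prod_{l=i+1}^j\mathbf 1[{\dashv}\in z_l]$. Then $(X^S\Omega)(0,T)$ is the probability that the sentence has length at most $T$ and, after padding, matches $z_1,\dots,z_T$.

For $s<s^*$, define
$$U_s(i,j)=W_{sr}(i,j)\,\mathbf 1\big[[i,j]\cap g_{s+1}\mathbb Z=\emptyset\big],\qquad V_s(i,j)=W_{sr}(i,j)\,\mathbf 1\big[[i,j)\cap g_{s+1}\mathbb Z=\emptyset\big].$$
Splitting a filler at the first grid point it touches gives
$$J_{sr}=\bar J_{sr}+\delta_{sr}\sum_{c\in g_{s+1}\mathbb Z}V_s(\cdot,c)\,W_{sr}(c,\cdot),\qquad\bar J_{sr}=(1-\delta)\,\mathrm{Id}+\delta_{sr}U_s.\tag{3}$$
The sum accounts for exactly the anchors.

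Let $\mathcal Q$ consist of $\mathrm{Id}$, $\Omega$ and all the $W_k,U_s,V_s$. It has $O(K)$ members. Each is *multiplicative*:
$$Q(i,j)=Q(i,c)\,Q(c,j)\qquad(i\le c\le j).\tag{4}$$

### C.3. Compressed Charts and Their Invariants

A *stage-$s$ state* is a pair $\alpha=(c,\sigma)$, consisting of a position $\mathrm{pos}\,\alpha=c\in g_s\mathbb Z$ and a *mode* $\sigma$. One mode is empty, and we write the state $(c,\emptyset)$ simply as $c$. Every other mode has a label in $\mathcal N_{sr}$. Let $\Pi^A$ be the diagonal projection onto states with label $A$.

We construct nonnegative matrices $\mathsf L_s$, indexed by positions and states, and $\mathsf R_s$, indexed by states and positions. Their *Gram matrices* are
$$\Gamma_s^Q=\mathsf R_sQ\mathsf L_s.$$
This notation is linear in $Q$, so it also applies to $J_k$ and $\bar J_{sr}$.

**Theorem C.2** (Nested factorization). *There are such matrices, with at most $1+N(\rho b)^r$ modes per stage, satisfying the following for every pattern.*

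**(I1) Approximation.** *Entrywise, $X^A_{\rm good}\le\mathsf L_s\Pi^A\mathsf R_s\le X^A$ for all $A\in\mathcal N_{sr}$.*

**(I2) Support.** *$\mathsf L_s(i,\alpha)=0$ unless $0\le\mathrm{pos}\,\alpha-i\le D_s$. Likewise, $\mathsf R_s(\alpha,j)=0$ unless $0\le j-\mathrm{pos}\,\alpha\le D_s$.*

**(I3) Empty modes.** *$\mathsf L_s(i,c)=\mathsf R_s(c,i)=\mathbf 1[i=c]$.*

*Proof.* **Base case.** The nonempty modes are the terminals. Put $\mathsf L_0(i,(c,a))=\mathbf 1[i=c]$ and $\mathsf R_0((c,a),j)=X^a(c,j)$, and define the empty modes by (I3). All three invariants hold.

**Inductive step.** Assume the invariants at stage $s$, and write $\Gamma^Q=\Gamma_s^Q$. By (I2), these matrices are triangular: an entry $(\alpha,\beta)$ vanishes unless $\mathrm{pos}\,\alpha\le\mathrm{pos}\,\beta$. In particular, all entries of the products below are finite sums.

*Step 1: the inside recursion on states.* Put $\Xi^A=\Pi^A$ at level $sr$. For $A$ at a level $k+1>sr$, put
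$$\Xi^A=\sum_{A\to B_1\cdots B_u}p(A\to B_1\cdots B_u)\,\Xi^{B_1}\Gamma^{J_k}\Xi^{B_2}\cdots\Gamma^{J_k}\Xi^{B_u}.\tag{5}$$
Then $\mathsf L_s\Xi^A\mathsf R_s$ is exactly the result of running (2) from the approximations in (I1). Define $\bar\Xi^A$ by the same recursion with $\bar J_k$ in place of $J_k$. Within this step, $\bar J_k$ means $J_k$ when $k>sr$.

*Step 2: splitting at the first anchor.* A nonempty mode of stage $s+1$ is a path $\sigma$ from a symbol $A\in\mathcal N_{(s+1)r}$, its label, down to an $sr$-gap. The path chooses a rule at each of $r$ levels. It also chooses a child at each of the first $r-1$ levels, and a gap at the last. There are at most $N(\rho b)^r$ paths.

Let $p(\sigma)$ be the product of the chosen rule probabilities. List the symbols hanging to the left of the path as $B_1,\dots,B_u$, and those to the right as $C_1,\dots,C_v$, both in sentence order. We have $1\le u,v\le rb$. The gap after $B_i$ has level $\mathrm{lev}\,B_i$, and the gap before $C_i$ has level $\mathrm{lev}\,C_i$. Define
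$$\Phi_\sigma=\bar\Xi^{B_1}\,\Gamma^{\bar J_{\mathrm{lev}B_1}}\,\bar\Xi^{B_2}\cdots\Gamma^{\bar J_{\mathrm{lev}B_{u-1}}}\,\bar\Xi^{B_u}\,\Gamma^{V_s},$$
$$\Psi_\sigma=\delta_{sr}\,p(\sigma)\,\Gamma^{W_{sr}}\,\Xi^{C_1}\,\Gamma^{J_{\mathrm{lev}C_2}}\,\Xi^{C_2}\cdots\Gamma^{J_{\mathrm{lev}C_v}}\,\Xi^{C_v}.$$

By (3) and (I3),
$$\Gamma^{J_{sr}}=\Gamma^{\bar J_{sr}}+\delta_{sr}\sum_{c\in g_{s+1}\mathbb Z}\Gamma^{V_s}(\cdot,c)\,\Gamma^{W_{sr}}(c,\cdot).$$
Substitute this at every $sr$-gap in the expansion of $\Xi^A$. Group the terms by the leftmost gap that uses the sum over $c$. This gives
$$\Xi^A=\bar\Xi^A+\sum_{\sigma\text{ labeled }A}\ \sum_{c\in g_{s+1}\mathbb Z}\Phi_\sigma(\cdot,c)\,\Psi_\sigma(c,\cdot).\tag{6}$$

*Step 3: the new factors.* Write $\ell=\ell_{(s+1)r}$ and set
$$\Phi(\alpha,(c,\sigma))=\Phi_\sigma(\alpha,c)\,\mathbf 1[c-\mathrm{pos}\,\alpha\le\ell],\qquad\Psi((c,\sigma),\beta)=\Psi_\sigma(c,\beta)\,\mathbf 1[\mathrm{pos}\,\beta-c\le\ell].$$
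For empty modes, set $\Phi(\alpha,c)=\Psi(c,\alpha)=\mathbf 1[\alpha=c]$. Define $\mathsf L_{s+1}=\mathsf L_s\Phi$ and $\mathsf R_{s+1}=\Psi\mathsf R_s$, so that
$$\Gamma_{s+1}^Q=\Psi\,\Gamma_s^Q\,\Phi.\tag{7}$$

Invariant (I3) is immediate, and (I2) follows from $D_s+\ell\le D_{s+1}$. By (6) and nonnegativity,
$$\mathsf L_{s+1}\Pi^A\mathsf R_{s+1}\le\mathsf L_s\Xi^A\mathsf R_s\le X^A.$$

It remains to prove the lower bound in (I1). If $j-i>\ell$, then $X^A_{\rm good}(i,j)=0$. Otherwise, every nonzero term of entry $(i,j)$ has
$$i\le\mathrm{pos}\,\alpha\le c\le\mathrm{pos}\,\beta\le j,$$
so the two indicators remove nothing. The entry therefore equals that of $\mathsf L_s(\Xi^A-\bar\Xi^A)\mathsf R_s$. This is the sum over all choices of the top $r$ levels and their fillers that include an anchor in an $sr$-gap. In that sum, each level-$sr$ child $B$ has weight $\mathsf L_s\Pi^B\mathsf R_s\ge X^B_{\rm good}$. Hence the entry is at least $X^A_{\rm good}(i,j)$. $\square$

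At the last stage, run (5) for the remaining $K-s^*r<r$ levels, and define
$$Z(z)=\big(\Gamma_{s^*}^{\mathrm{Id}}\,\Xi^S\,\Gamma_{s^*}^{\Omega}\big)(0,T).\tag{8}$$
By (I3), this equals $(\mathsf L_{s^*}\Xi^S\mathsf R_{s^*}\Omega)(0,T)$. Invariant (I1) and the monotonicity of (2) give
$$P(x_{1:T}\text{ matches }z,\ \text{not Bad})\ \le\ Z(z)\ \le\ P(x_{1:T}\text{ matches }z).\tag{9}$$

### C.4. Local Computation of the Gram Matrices

The *stage-$s$ table* of an interval $I$ lists $\Gamma_s^Q(\alpha,\beta)$ for all $Q\in\mathcal Q$ and all states with positions in $I$. The *stage-$s$ windows* are
$$I_{s,m}=[mw_s,(m+2)w_s],\qquad m\in\mathbb Z.$$

Call a quantity *small* if it is at most $N^{O(1)}(\rho b)^{O(r)}$. A *cheap circuit* has small size and depth $O(r\log b)$. Its gates are binary products and nonnegative linear combinations of any fan-in. By (1), the stage-$s$ table of an interval of length at most $2w_{s+1}$ is small.

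**Lemma C.3.**

*(a) The stage-$s$ table of $[i,j]$ depends on the pattern only through $z_{i+1},\dots,z_j$.*

*(b) A cheap circuit, independent of $m$, computes the stage-$(s+1)$ table of $I_{s+1,m}$ from the tables of the stage-$s$ windows it contains.*

*(c) A cheap circuit computes $Z(z)$ from the tables of the stage-$s^*$ windows in $[0,T]$.*

*Proof.* Restricting triangular matrices to an interval commutes with multiplication. By (5) and (7), the stage-$(s+1)$ table of any interval is therefore a function of its stage-$s$ table. Part (a) follows by induction from
$$\Gamma_0^Q(c,\beta)=Q(c,\mathrm{pos}\,\beta),\qquad\Gamma_0^Q((c,a),\beta)=\mathbf 1[a\in z_{c+1}]\,Q(c+1,\mathrm{pos}\,\beta).\tag{10}$$

For (b) and (c), first assemble the stage-$s$ table of the long interval. Two positions at distance at most $w_s$ share a window inside it, so their entries are available. Suppose $\mathrm{pos}\,\beta-\mathrm{pos}\,\alpha>w_s$. Put $c=\mathrm{pos}\,\alpha+w_s/2$ and $c'=\mathrm{pos}\,\beta-w_s/2$. By (I2), (I3) and (4),
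$$\Gamma_s^Q(\alpha,\beta)=\Gamma_s^Q(\alpha,c)\Bigg(\prod_{y\in g_s\mathbb Z,\ c\le y<c'}\Gamma_s^Q(y,y+g_s)\Bigg)\Gamma_s^Q(c',\beta).$$
Every factor is available. By (1), a balanced product has depth $O(r\log b)$.

Next, at most $r$ levels of (5) take depth $O(r\log b)$. For (b), compute all $\Phi_\sigma$ and $\Psi_\sigma$ in parallel, in further depth $O(\log(rb))$, and apply (7). For (c), apply (8). The matrices, and the number of matrices, are small.

Finally, translation by $w_{s+1}$ preserves the grids of stages $s$ and $s+1$ and the family of stage-$s$ windows. The circuit in (b) is thus independent of $m$. $\square$

### C.5. Attention and MLP Construction

For $a\in\bar\Sigma$, let $z^{t,a}$ be the pattern with $z_l=\{x_l\}$ for $1\le l\le t$, with $z_{t+1}=\{a\}$, and with $z_l=\bar\Sigma$ elsewhere.

**Lemma C.4.** *A local-to-global Transformer of small width and $O((K+r)\log b)$ layers computes $Z(z^{t,a})$ at position $t$, for every $t<T$ and every $a\in\bar\Sigma$.*

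*Proof.* **Registers and flags.** Keep one coordinate equal to $1$, and let each layer write into fresh coordinates. The MLPs can then evaluate a cheap circuit in $O(r\log b)$ layers.

The positional embedding consists of a small number of *flags*, which are $0/1$ functions of $t$. Multiplying by flags and summing lets an MLP select or rearrange registers according to $t$. The flags include the binary digits of $t$ and of each $\tau_j(t)$. The inner product of the corresponding $\pm1$ codes is uniquely maximized at the desired key, so query and key maps realize the attention pattern.

**Invariant.** Put $m_t=\lfloor t/w_s\rfloor$. After stage $s$, position $t$ holds the tables of
$$I_{s,m_t-2},\qquad I_{s,m_t-1},\qquad I_{s,m_t}$$
under each pattern $z^{t,a}$. By Lemma C.3(a), every window other than the last two is of one of the following kinds.

- It is *finished* if its right endpoint $y$ lies in $[1,t]$. Its table depends only on $x_{1:y}$, and it is the first of the three tables held at position $y$.
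- It is *blank* if $m>m_t$ or its right endpoint is at most $0$. Its table does not depend on the input.

A blank table depends on $m$ only through which grids contain the window's endpoints and midpoint. Indeed, grids of spacing at most $w_s$ look the same in every window, and coarser grids meet a window only at those three points. The grids are nested, so there are at most $(K+1)^3$ blank tables per stage. We store them in the weights and select them with flags.

**Gathering finished tables.** Let $\mathcal L_j(t)$ list the finished stage-$s$ tables whose right endpoints lie in
$$\big[\,2^j(\lfloor t/2^j\rfloor-1),\ t\,\big].$$
For $2^j=w_s/2$, the only multiple of $w_s$ in this interval is $m_tw_s$. So position $t$ already holds this list.

To pass from $j$ to $j+1$, put $y=2^{j+1}\lfloor t/2^{j+1}\rfloor$. The list $\mathcal L_j(t)$ covers $[y,t]$. If $y=0$, nothing more is needed. Otherwise, the list held at $y-1=\tau_{j+1}(t)$ covers $[y-2^{j+1},y-1]$. One head copies that list, and flags arrange the two parts into $\mathcal L_{j+1}(t)$.

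Continue until $2^j=2w_{s+1}$. By (1), this takes $O(r\log b)$ layers and all lists are small.

**Advancing a stage.** If $s<s^*$, the final list reaches back at least to $(\lfloor t/w_{s+1}\rfloor-2)w_{s+1}$. Together with its own tables and the blank tables, position $t$ now has every stage-$s$ window inside its three stage-$(s+1)$ windows. Apply Lemma C.3(b) in parallel for these three windows and all $a$. This restores the invariant.

If $s=s^*$, position $t$ has every window inside $[0,T]$. It applies Lemma C.3(c).

**Initialization.** Run the same gathering procedure on tokens, using $\tau_0,\tau_1,\tau_2$. Since $w_0=2$, this supplies every observed token in the three stage-zero windows. By (10), each table entry is a product of constantly many flags and nonnegative linear functions of token codes. Thus $O(1)$ layers establish the invariant.

There are $s^*+1$ stages, each using $O(r\log b)$ layers and a small number of coordinates. $\square$

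### C.6. Final Readout

For a prefix $y=x_{1:t}$, write $Z(ya)=Z(z^{t,a})$. Use the scores $Z(ya)+\zeta$, where $\zeta=e^{-\Lambda}(N+1)^{-T}$.

**Lemma C.5.** *The resulting predictor has $\mathrm{Err}_T\le5T\eta\ln(1/\zeta)$. This holds even if each score is perturbed by a factor in $[e^{-\eta},e^\eta]$.*

*Proof.* Fix $t$, and let $P(y)$ denote prefix probability. With unperturbed scores, the expected KL error at $t$ is
$$\sum_{y,a}P(ya)\ln\frac{P(ya)}{Z(ya)+\zeta}+\sum_yP(y)\ln\frac{\sum_a(Z(ya)+\zeta)}{P(y)}.$$
By the upper bound in (9), the second sum is at most $(N+1)^{t+1}\zeta\le\eta$.

Put $\Delta(ya)=P(ya,\mathrm{Bad})$. By (9), $Z(ya)\ge P(ya)-\Delta(ya)$. If $\Delta(ya)\le P(ya)/2$, the corresponding term of the first sum is at most $2\Delta(ya)$. Otherwise it is at most $P(ya)\ln(1/\zeta)\le2\Delta(ya)\ln(1/\zeta)$. Since $\ln(1/\zeta)\ge1$, Lemma C.1 bounds the first sum by $2\eta\ln(1/\zeta)$.

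The perturbation changes each log-probability by at most $2\eta$. Summing over $t$ proves the lemma. $\square$

### C.7. Main Theorem

**Theorem C.6** (Local-to-global prediction of smoothed grammars). *Let $\mathcal G$ be an $(N,\rho,b)$-grammar of depth $K$. Let $\pi$ be any filler distribution, $\delta\in(0,1]$ and $\varepsilon\in(0,1/4]$. Put $\Lambda=C(K\ln b+\ln(N/\varepsilon))$ for a sufficiently large absolute constant $C$. There is a local-to-global Transformer with*
$$L=O\big((K+\log(\Lambda/\delta))\log b\big)\ \text{layers}\qquad\text{and width}\qquad d=N^{O(1)}(\Lambda/\delta)^{O(\log(\rho b))}$$
*that achieves $\mathrm{Err}_T\le\varepsilon$ on $\mathcal G_\delta$, at a horizon with $P(|x|\ge T)\le\varepsilon$.*

*If the given probabilities are $B$-bit rationals, floating-point words of $O\big(\Lambda+\log(\Lambda/\delta)\log b+\log(Bd)\big)$ bits suffice. All implied constants are absolute.*

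*Proof.* Lemma C.4 gives the architecture, since $2^r\le12\Lambda/\delta$. We have $T\le512\,b\Lambda(2b)^K$ and $\ln(1/\zeta)\le2T\Lambda$. Lemma C.5 therefore gives
$$\mathrm{Err}_T\le20\,b^KT^2\Lambda e^{-\Lambda}.$$
For large $C$, this is at most $\varepsilon$, and also $\eta\le\varepsilon^2/4$. Lemma C.1 then gives the claim about the horizon.

Apart from its exact routing, the network only adds and multiplies nonnegative numbers. With $p$-bit mantissas, a layer at most doubles the largest value of $|\ln(\text{computed}/\text{exact})|$ and adds $O(d2^{-p})$. Hence $p=O(L+\Lambda+\log d)$ keeps this value below $\eta$, which Lemma C.5 permits.

Each nonzero weight or activation has a logarithm of magnitude at most $B\Lambda\,b^{O(K+r)}\log d$. This bounds the exponent length as claimed. $\square$

Theorem 4.2 is the case of fixed $N,\rho,b$.

**Proof of Corollary 4.3.** For (i), fix $k$. Tag each symbol below level $k$ with the item of its level-$k$ ancestor, and give filler tokens the null tag. This replaces $N$ by $O(N^2\rho b)$. It preserves $\rho$, $b$ and all lengths.

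In the pattern, replace $\{x_l\}$ by the set of all tagged versions of $x_l$. Replace the candidate $\{a\}$ by the set of tokens with a given tag, counting $\dashv$ as null. Inequality (9) holds for arbitrary patterns, so the proofs of Lemmas C.4 and C.5 apply with tags as the predicted outcomes. Run these $K$ networks and the original one in parallel, with a common $\Lambda$. They have the same attention pattern and can share one head per layer.

For (ii), decode with the Transformer and return $Z$. It caches $L$ vectors and uses $O(Ld^2)$ arithmetic operations per token. Its flags are elementary functions of the $O(\log T)$ bits of $t$.

The process $P(\mathrm{Bad}\mid x_{1:t})$ is a nonnegative martingale with mean at most $\eta$. By Doob's inequality, it stays below $\varepsilon/2$ for all $t\le T$, except with probability at most $2\eta/\varepsilon\le\varepsilon$. On that event the sentence is shorter than $T$, and (9) gives
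$$(1-\varepsilon/2)\,P(x_{1:t})\le Z(x_{1:t})\le P(x_{1:t})\qquad(1\le t\le T).$$
This includes the prefix ending in the first $\dashv$, whose probability is that of the sentence. Rounding contributes a further factor of at most $e^{\pm\eta}$. $\square$

## D. Proof of Proposition 4.4

**Added length.** Let $\mu_0(A)$ be the expected length of $A$ before smoothing, and let $\nu_k$ be its minimum over level $k$. Then $\nu_{k+1}\ge2\nu_k$. Put $c_k=(1+\kappa\delta)^k$. We show by induction that, at level $k$,
$$\mu(A)\le c_k\mu_0(A)\qquad\text{and}\qquad\lambda_k\le c_k\kappa\nu_k.$$
Both hold at level zero. For a node of level $k+1$, charge each gap to the child $B$ on its left. The child and its gap contribute at most
$$c_k\mu_0(B)+\delta c_k\kappa\nu_k\le c_{k+1}\mu_0(B).$$
This proves the first bound at level $k+1$. The second follows from
$$\lambda_{k+1}\le\max\{2c_k\kappa\nu_k,\ c_{k+1}\kappa\nu_{k+1}\}=c_{k+1}\kappa\nu_{k+1}.$$

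**Random grammars.** The sampling procedure of Zhou et al. uses three symbols per level below the root. Each nonterminal receives at most four equally likely rules. Each sampled rule has length two or three, with independent uniform symbols.

Let $\kappa_k$ be the ratio of the largest to the smallest expected length at level $k$. We have $\kappa_0=1$, and always $\kappa_{k+1}\le\frac32\kappa_k$.

Fix a level-$k$ symbol of largest expected length. Call level $k+1$ a *reset* if the first sampled rule of each of its nonterminals contains that symbol. At a reset, $\kappa_{k+1}\le3/(1/4)=12$. Conditional on the lower levels, a reset has probability at least $(5/9)^3>1/6$.

Put $u=\lceil11\ln K\rceil$. The probability that some $u$ consecutive levels contain no reset is at most $K(5/6)^u\le1/K$. Outside this event, every level satisfies $\kappa_k\le12(3/2)^{u-1}\le12K^5$. $\square$
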